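# Time and spectral domain relative entropy without coercivity: Uncertainty principles and Muckenhoupt weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** For stationary Gaussian processes with coercive, piecewise continuous spectra, time samples and spectral increments yield the same relative entropy rate, namely the Itakura–Saito distance. We determine how far this extends without coercivity. In each domain, and for any number of channels, the formula holds for a given process against every reference if and only if the process obeys an uncertainty principle. A companion condition characterizes the references that are good for every process. In the scalar case, the two rates exist and agree against every reference exactly when the spectrum is a Muckenhoupt $A_\infty$ weight. For an individual pair, the two rates can exceed the Itakura–Saito distance by arbitrary, independently prescribed amounts. They can be finite and different even when both spectra are infinitely differentiable and have a single zero.

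## I. Introduction

The Itakura–Saito distance owes much of its role in estimation to its interpretation as the relative entropy rate of two stationary Gaussian processes [2]–[4]. Ferrante, Masiero and Pavon [1] gave it a second interpretation. They replaced $N$ consecutive samples by the increments of the spectral process over $N$ equal arcs. They proved that the resulting *spectral* rate equals the time domain rate when both spectra are piecewise continuous and coercive. The identity was later extended to random fields [5].

Coercivity excludes spectral zeros, and near a zero the two kinds of data behave differently. A filter built from samples can cancel an exact frequency, but it leaks power from distant bands. A filter built from increments does not leak, but it cannot see inside an arc. We therefore ask for which spectra the identity of [1] is true.

The answer has two parts. First, we give necessary and sufficient conditions on either spectrum for the Itakura–Saito formula to hold whatever the other spectrum is (Theorems 4.1 and 5.1). These cover both domains and any number of channels. In the scalar case, they show that the identity of [1] is governed by the classes $A_\infty$ and $RH_\infty$ (Theorem 6.1). Second, we show that for an individual pair the excesses of the two rates over the distance are unrelated (Theorem 7.1).

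To our knowledge, only sufficient conditions were available, even in the time domain. The classical ones are recalled in Theorem 2.2. Power-type singularities have been treated under smoothness assumptions in the long memory literature [6], [7]. The eigenvalue distribution of Toeplitz pencils [8] and the almost everywhere asymptotics of Christoffel functions [9] are known in great generality. They give only a lower bound on the rate, because they do not control a few very large eigenvalues. The polynomial inequalities that appear below are of Remez and Nikolskii type. Mastroianni and Totik [10] proved such inequalities for scalar $A_\infty$ and $RH_\infty$ weights, and Cruz-Uribe and Neugebauer [11] related these classes to harmonic means.

Section II recalls the two rates, and Section III puts them in a common form. Sections IV and V characterize the good references and the good sources. Section VI turns these conditions into conditions on local averages. Section VII constructs pairs with different rates. Four technical lemmas are proved in the Appendix.

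## II. Background on relative entropy rates

Points $\zeta=e^{\mathrm j\vartheta}$ of the unit circle $\mathbb T$ are identified with their angles, and $|\vartheta-t|$ is angular distance. Integrals over $\mathbb T$ use normalized Lebesgue measure, denoted by $|E|$. The mean of $\Phi$ over an arc $I$ is $\langle\Phi\rangle_I$, and $w(E):=\int_Ew$ for scalar $w$. Positive constants $c,C$ may change from line to line and never depend on $N$. The symbol $\asymp$ denotes equality up to such constants.

Let $\mathcal S_0$ be the set of integrable, positive semidefinite $m\times m$ functions with $\Phi(-\vartheta)=\overline{\Phi(\vartheta)}$. Let $\mathcal S\subset\mathcal S_0$ consist of those with $\log\det\Phi\in L^1$. These are the spectra of full-rank, purely nondeterministic, $\mathbb R^m$-valued stationary processes.

Throughout, the *source* $y$ and the *reference* $z$ are zero-mean stationary Gaussian processes with spectra $\Phi,\Psi\in\mathcal S$. Their Itakura–Saito distance, normalized as in [1], is
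$$
d(\Phi,\Psi)=\frac12\int\left[\operatorname{tr}(\Psi^{-1}\Phi)-m-\log\det(\Psi^{-1}\Phi)\right]\in[0,\infty].
$$
The $2n$ arcs $[\pi k/n,\pi(k+1)/n)$ are called the *cells of order* $n$.

**Definition 2.1.** In the *time domain*, $ND_N$ is the relative entropy of $(y_1,\dots,y_N)$ with respect to $(z_1,\dots,z_N)$. In the *spectral domain*, $N=2n$, and $ND_N$ is the relative entropy between the increments of the spectral processes $\hat y$ and $\hat z$ over the cells of order $n$. The limits of $D_N$ in $[0,\infty]$, when they exist, are denoted by $\mathbb D_r(y\|z)$ and $\mathbb D_r(d\hat y\|d\hat z)$, respectively.

In the time domain $ND_N$ is nondecreasing, so restricting to odd $N$, as in [1], makes no difference. We shall use the Kolmogorov–Szegő formula.

**Theorem 2.1** ([18]). *If $T_N(\Phi)$ is the covariance matrix of $N$ consecutive samples and $\Phi\in\mathcal S$, then $N^{-1}\log\det T_N(\Phi)\to\int\log\det\Phi$.*

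The known results that we extend are the following. Recall that $\Psi$ is *coercive* if $\Psi\ge cI$.

**Theorem 2.2** ([3], [4], [1]). *If $\Phi\Psi^{-1}$ is bounded, or if $\Phi\in L^2$ and $\Psi$ is coercive, then $\mathbb D_r(y\|z)=d(\Phi,\Psi)$. If both spectra are piecewise continuous and coercive, then*
$$
\mathbb D_r(y\|z)=\mathbb D_r(d\hat y\|d\hat z). \tag{1}
$$

Whenever we say that (1) holds, we mean that both limits exist and are equal.

**Problem 1.** Find all sources for which (1) holds against every reference, and all references for which it holds for every source.

## III. Filters and generalized eigenvalues

In the time domain, let $\mathcal V_N$ be the space of $\mathbb C^m$-valued polynomials in $\zeta$ of degree less than $N$. In the spectral domain, let it be the space of $\mathbb C^m$-valued functions that are constant on each cell of order $N/2$. Put
$$
\|v\|_\Phi^2:=\int v^*\Phi v .
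$$
Thus $v^*\Phi v$ is the output spectrum of the filter $v^*$ driven by $y$, and $\|v\|_\Phi^2$ is the output power.

Let $\lambda_1,\dots,\lambda_{mN}$ be the eigenvalues of the form $\|\cdot\|_\Phi^2$ relative to $\|\cdot\|_\Psi^2$ on $\mathcal V_N$. In both domains,
$$
D_N=\frac1{2N}\sum_i(\lambda_i-1-\log\lambda_i). \tag{2}
$$
In the time domain, this is the formula for Gaussian vectors. In the spectral domain, the increments over the cells in $[0,\pi)$ are independent circular Gaussian vectors with covariances proportional to $\int_I\Phi$, and the other increments are their conjugates [1, Secs. VIII–IX]. These facts do not require coercivity, and they give (2).

For $\Phi\in\mathcal S_0$ and $\Psi\in\mathcal S$, define
$$
\tau_N(\Phi,\Psi):=\frac1N\sum_i\lambda_i=\frac1N\int\operatorname{tr}(K_N\Phi),\qquad \tau(\Phi,\Psi):=\int\operatorname{tr}(\Psi^{-1}\Phi).
$$
Here $K_N=\sum_iv_iv_i^*$, where $\{v_i\}$ is a $\Psi$-orthonormal basis of $\mathcal V_N$. In the spectral domain, $K_N=N\langle\Psi\rangle_I^{-1}$ on each cell $I$. The quantity $\tau_N$ is linear in $\Phi$ and nonincreasing in $\Psi$. Moreover,
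$$
\tau_N\ge \frac{\|v\|_\Phi^2}{N\|v\|_\Psi^2},\qquad 0\ne v\in\mathcal V_N. \tag{3}
$$

**Lemma 3.1.** *Let $\Phi\in\mathcal S_0$ and $\Psi\in\mathcal S$. In either domain:*

1. *If $\Phi\in\mathcal S$, then $N^{-1}\sum\log\lambda_i\to\int\log\det(\Psi^{-1}\Phi)$.*
2. *$\liminf\tau_N\ge\tau$.*
3. *If $\#\{i:\lambda_i>t\}\le N\omega(t)$ for all $N$ and $t>0$, with $\omega\in L^1(0,\infty)$, then $\tau_N\to\tau$. This applies in particular when $\Phi\le C\Psi$.*

*Proof.* In the time domain, part 1 is Theorem 2.1. In the spectral domain, let $\Phi_N$ be the step function of the cell means of $\Phi$. Jensen's inequality gives $\int\log\det\Phi_N\ge\int\log\det\Phi$. Since $\Phi_N\to\Phi$ in $L^1$, the upper limit of $\int\log\det\Phi_N$ is at most $\int\log\det(\Phi+\delta I)$ for every $\delta>0$. Let $\delta\downarrow0$, and do the same for $\Psi$.

Apply part 1 to $\Psi+s\Phi$, where $s>0$:
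$$
\frac1{sN}\sum_i\log(1+s\lambda_i)\longrightarrow\frac1s\int\log\det(I+s\Psi^{-1}\Phi). \tag{4}
$$
The left side is at most $\tau_N$, and the right side increases to $\tau$ as $s\downarrow0$. This proves part 2.

Under the hypothesis of part 3, $\tau_N$ exceeds the left side of (4) by at most $\int_0^\infty\frac{st}{1+st}\,\omega(t)\,dt$. This bound tends to zero with $s$. ∎

Hence $\liminf D_N\ge d$ always, and both rates are infinite when $d=\infty$. When $d<\infty$,
$$
D_N-d=\tfrac12(\tau_N-\tau)+o(1). \tag{5}
$$

We shall see that when our conditions fail, some pair satisfies
$$
\liminf D_N=d(\Phi,\Psi)<\infty,\qquad\limsup D_N=\infty. \tag{6}
$$
The next lemma produces such pairs. Let $X$ be the set of even nonnegative functions in $L^1$. Put $\widetilde\Psi:=(I+\Psi^{-1})^{-1}$, so that $\widetilde\Psi\le I$ and $\widetilde\Psi\le\Psi$.

**Lemma 3.2.** *Associate with $h\in X$ either the pair $(\Psi+h\widetilde\Psi,\Psi)$, with $\Psi\in\mathcal S$ fixed, or the pair $(\Phi,\Phi/(1+h))$, with $\Phi\in\mathcal S$ fixed. Write $\tau_N[h]$ and $\tau[h]$ for the corresponding traces. If $\sup_N\tau_N[h]$ is unbounded on every neighbourhood of $0$ in $X$, then one of these pairs satisfies (6).*

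*Proof.* All the spectra belong to $\mathcal S$. The functions $\tau_N[\cdot]$ and $\tau[\cdot]$ are finite, continuous and nondecreasing on the complete metric space $X$. For each $k$, the sets
$$
\{h:\tau_N[h]>k\text{ for some }N\},\qquad \{h:|\tau_N[h]-\tau[h]|<1/k\text{ for some }N>k\}
$$
are therefore open. The first is dense by the hypothesis and monotonicity. The second is dense because, by Lemma 3.1, it contains every bounded $h$. Baire's theorem gives an $h$ in all these sets, and (5) yields (6). ∎

## IV. References and peak bounds

**Definition 4.1.** In a given domain, $\Psi$ satisfies the *peak bound* if there is $C$ such that
$$
v^*\widetilde\Psi v\le CN\|v\|_\Psi^2\quad\text{a.e.},\qquad\text{for all }N\text{ and }v\in\mathcal V_N. \tag{P}
$$

If $\Psi$ is bounded, $\widetilde\Psi$ may be replaced by $\Psi$. The condition then says that an output spectrum never exceeds $CN$ times its mean.

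**Theorem 4.1.** *Fix a domain and $\Psi\in\mathcal S$. If* (P) *holds, then $D_N\to d(\Phi,\Psi)$ for every $\Phi\in\mathcal S$. Otherwise, (6) holds for some $\Phi\in\mathcal S$.*

*Proof.* Condition (P) bounds the norm of the map $v\mapsto\widetilde\Psi(\vartheta)^{1/2}v(\vartheta)$ for almost every $\vartheta$. It is thus equivalent to $K_N\le CN(I+\Psi^{-1})$ a.e.

Assume (P). We may suppose that $f:=\operatorname{tr}(\Psi^{-1}\Phi)$ is integrable. Lemma 3.1(3) applies to $\Phi1_{\{f\le T\}}$, while
$$
\sup_N\tau_N(\Phi1_{\{f>T\}},\Psi)\le C\int_{\{f>T\}}(\operatorname{tr}\Phi+f)\longrightarrow0\qquad(T\to\infty).
$$
Hence $\tau_N\to\tau$.

Suppose that (P) fails. For every $M$ there are $N$, a vector $v\in\mathcal V_N$ with $\|v\|_\Psi=1$, and a set $E$ of positive measure on which $v^*\widetilde\Psi v>M^2N$. The function $h=(1_E+1_{-E})/(M|E|)$ has integral $2/M$, and (3) gives $\tau_N[h]\ge M$. Lemma 3.2 applies. ∎

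## V. Sources and the uncertainty principle

The problem for sources is harder, since $\tau_N$ is not linear in $\Psi^{-1}$.

**Definition 5.1.** In a given domain, $\Phi$ satisfies the *uncertainty principle* if there is $\varepsilon\in(0,1)$ such that
$$
\int_{\mathbb T\setminus E}v^*\Phi v\ge\varepsilon\|v\|_\Phi^2\qquad\text{for all }N,\ v\in\mathcal V_N,\ |E|\le\varepsilon/N. \tag{U}
$$

In words, no filter of size $N$ puts nearly all its output power on a set much smaller than $1/N$. For a bounded spectrum, (P) implies (U).

The main step is that this statement about single filters implies a dimension bound, in the spirit of Landau and Pollak [15].

**Lemma 5.1.** *Assume* (U) *and put $\eta=\varepsilon/4$. There is $C$ with the following property. If $E$ is measurable and $\mathcal W\subset\mathcal V_N$ is a subspace such that*
$$
\int_{\mathbb T\setminus E}v^*\Phi v\le\eta\|v\|_\Phi^2\qquad\text{for all }v\in\mathcal W, \tag{7}
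$$
*then $\dim\mathcal W\le CN|E|$.*

*Proof.* In the spectral domain, at most $N|E|/\varepsilon$ cells satisfy $|E\cap I|>\varepsilon/N$. If $v\ne0$ vanishes on them, then (U), applied cell by cell, contradicts (7). So $\dim\mathcal W\le mN|E|/\varepsilon$.

Consider the time domain. Let $w_1,\dots,w_\nu$ be a $\Phi$-orthonormal basis of $\mathcal W$, and put $\rho=\sum w_i^*\Phi w_i$. Define
$$
\psi_t(\zeta)=N^{-1/2}\sum_{k=0}^{N-1}e^{-\mathrm jkt}\zeta^k .
$$
Then $|\psi_t|^2=F_N(\cdot-t)$, where $F_N(\vartheta)\le CN(1+N|\vartheta|)^{-2}$ is the Fejér kernel. Set
$$
R(t):=\sum_i\|\psi_tw_i\|_\Phi^2=\int F_N(\cdot-t)\rho,\qquad\text{so that}\quad\int R=\nu .
$$

We first show that $R\le CN$. In the $\Phi$-norm, multiplication by $\zeta$ is an isometry from $\mathcal V_{2N-1}$ into $\mathcal V_{2N}$. Extend it to a unitary operator $U$ on $\mathcal V_{2N}$. This is the construction underlying Szegő quadrature [14].

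Suppose that $m+1$ eigenvalues of $U$, counted with multiplicity, lie within distance $r$ of $\zeta_0\in\mathbb T$. Since $\mathcal V_{2N-1}$ has codimension $m$, it contains a unit vector $v$ in the span of the corresponding eigenvectors. Therefore
$$
\|(\zeta-\zeta_0)v\|_\Phi=\|(U-\zeta_0)v\|_\Phi\le r .
$$
Outside the arc of measure $\varepsilon/(2N)$ centred at $\zeta_0$, we have $|\zeta-\zeta_0|\ge\varepsilon/N$. So (U) gives $r^2\ge\varepsilon^3/N^2$. Every arc of length $c/N$ thus contains at most $m$ of the eigenvalues $e^{\mathrm j\vartheta_l}$ of $U$. Since $\psi_tw_i=\psi_t(U)w_i$,
$$
R(t)\le\operatorname{tr}\big[\psi_t(U)^*\psi_t(U)\big]=\sum_lF_N(\vartheta_l-t)\le CN. \tag{8}
$$

Let $I_t$ be the arc of measure $\min(A/N,1)$ centred at $t$. Choose $A$, independently of $N$, so that $\int_{\mathbb T\setminus I_0}F_N\le\varepsilon/4$. By Markov's inequality, the set
$$
B=\{t:|E\cap I_t|>\varepsilon/(2N)\}
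$$
has measure at most $2A|E|/\varepsilon$. For $t\notin B$, apply (U) to each $\psi_tw_i\in\mathcal V_{2N}$ and to the set $E\cap I_t$:
$$
\varepsilon R(t)\le\int_{\mathbb T\setminus E}F_N(\cdot-t)\rho+\int_{\mathbb T\setminus I_t}F_N(\cdot-t)\rho .
$$
Each term on the right has $t$-integral at most $\varepsilon\nu/4$. Thus $\int_{\mathbb T\setminus B}R\le\nu/2$, and (8) gives $\nu/2\le\int_BR\le CN|E|$. ∎

**Theorem 5.1.** *Fix a domain and $\Phi\in\mathcal S$. If* (U) *holds, then $D_N\to d(\Phi,\Psi)$ for every $\Psi\in\mathcal S$. Moreover, with constants independent of $\Psi$, $N$ and $t>0$,*
$$
\#\{i:\lambda_i>t\}\le CN\,\big|\{\operatorname{tr}(\Psi^{-1}\Phi)>\eta t\}\big|. \tag{9}
$$
*If* (U) *fails, then (6) holds for some $\Psi\in\mathcal S$.*

*Proof.* Assume (U). Let $f=\operatorname{tr}(\Psi^{-1}\Phi)$, so that $\Phi\le f\Psi$, and let $E=\{f>\eta t\}$. On the span of the eigenvectors with $\lambda_i>t$,
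$$
\int_{\mathbb T\setminus E}v^*\Phi v\le\eta t\|v\|_\Psi^2\le\eta\|v\|_\Phi^2 .
$$
Lemma 5.1 gives (9). Convergence follows from Lemma 3.1(3) if $f\in L^1$, and from Lemma 3.1(2) otherwise.

Suppose that (U) fails. For each $\varepsilon$ there are $N$, a set $E$ with $|E|\le\varepsilon/N$, and $v\in\mathcal V_N$ with $\|v\|_\Phi=1$ and $\int_{\mathbb T\setminus E}v^*\Phi v<\varepsilon$. We construct $u\ne0$ and $h_0\ge0$ such that
$$
\int h_0\le C\sqrt\varepsilon,\qquad\int\frac{u^*\Phi u}{1+h_0}\le\frac{C\sqrt\varepsilon}{N}\|u\|_\Phi^2, \tag{10}
$$
with an absolute constant $C$.

In the spectral domain, we may take $v$ supported on one cell $I$. Then $u=v$ and $h_0=N\varepsilon^{-1/2}1_E+N\varepsilon^{1/2}1_I$ satisfy (10).

In the time domain, let $u_t=c_N\psi_t^2v\in\mathcal V_{3N}$, where $c_N^2\int F_N^2=1$, and let
$$
h_t=N\varepsilon^{-1/2}1_E+N\varepsilon^{1/2}(1+N|\vartheta-t|)^{-2}.
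$$
The mean over $t$ of $\|u_t\|_\Phi^2$ is $1$. Since $c_N^2\int(1+N|\vartheta|)^2F_N^2\le C$, the mean over $t$ of $\int u_t^*\Phi u_t/h_t$ is at most
$$
\frac{\sqrt\varepsilon}{N}+\frac{C\varepsilon}{N\sqrt\varepsilon}.
$$
Some $t$ therefore gives (10).

In both cases put $h(\vartheta)=h_0(\vartheta)+h_0(-\vartheta)$. By (3) and (10), $\sup_N\tau_N[h]\ge c/\sqrt\varepsilon$, while $\int h\le C\sqrt\varepsilon$. Lemma 3.2 applies. ∎

Since (6) excludes the existence of a limit, the two theorems solve Problem 1.

**Corollary 5.1.** *For any $m$, identity (1) holds against every reference if and only if $\Phi$ satisfies* (U) *in both domains. It holds for every source if and only if $\Psi$ satisfies* (P) *in both domains. In either case the common value is $d(\Phi,\Psi)$.*

## VI. Muckenhoupt weights and equality of the two rates

A scalar weight $w$ belongs to $A_\infty$ on an arc $J$ if, for some $\varepsilon>0$ and all arcs $I\subset J$,
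$$
w(I\setminus E)\ge\varepsilon\, w(I)\qquad\text{whenever }|E|\le\varepsilon|I|. \tag{11}
$$
It belongs to $RH_\infty$ on $J$ if, for some $C$ and all arcs $I\subset J$,
$$
w\le C\langle w\rangle_I\qquad\text{a.e. on }I. \tag{12}
$$
Clearly (12) implies (11). On $\mathbb T$, the class $A_\infty$ is also described by the case $m=1$ of
$$
\sup_I\big[\log\det\langle\Phi\rangle_I-\langle\log\det\Phi\rangle_I\big]<\infty, \tag{13}
$$
see [17, Sec. 7.3]. For matrix weights, conditions of this type go back to Nazarov, Treil and Volberg; see [12].

In the spectral domain only cells are tested. The following lemma, proved in the Appendix, shows which other arcs they control.

**Lemma 6.1.** *For every $\alpha\in(0,1)$ there are $q$ and $C_0$ such that each arc $J$ contained in a cell of order $q$ is covered, up to endpoints, by at most $C_0$ cells $I$ satisfying $|I|\ge|J|/C_0$ and $|I\setminus J|\le\alpha|I|$.*

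**Proposition 6.1.** *In the spectral domain, $\Phi$ satisfies* (U) *if and only if, for some $q$, the weights $\xi^*\Phi\xi$, $\xi\in\mathbb C^m\setminus\{0\}$, belong uniformly to $A_\infty$ on each cell of order $q$. For bounded spectra, the same is true of* (P) *and $RH_\infty$.*

*Proof.* Conditions (U) and (P) say that $w=\xi^*\Phi\xi$ satisfies (11) and (12), respectively, uniformly over $\xi$ and over all cells. The cells of order $q$ cut any cell $I$ into pieces of measure at least $|I|/q$. This proves sufficiency.

Conversely, assume (11) on cells and use Lemma 6.1 with $\alpha=\varepsilon/2$. If $|E|\le\varepsilon|J|/(2C_0)$, each covering cell satisfies $|(I\setminus J)\cup E|\le\varepsilon|I|$. Hence $w(J\setminus E)\ge\varepsilon w(I)$. One of these cells has $w(I)\ge w(J)/C_0$, which proves (11) for $J$, with a smaller constant. If (12) holds on cells, then a.e. on $J$ we also have $w\le C\max_Iw(I)/|I|\le C'\langle w\rangle_J$. ∎

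The spectral domain thus tolerates finitely many breaks, provided they occur at rational multiples of $\pi$. The time domain does not, as the next lemma shows. Its proof is in the Appendix.

**Lemma 6.2.** *Let the scalar weight $w\in\mathcal S$ satisfy* (U) *in the time domain. If $w$ belongs to $A_\infty$ on $[r-a,r]$ and on $[r,r+a]$, then $w([r-s,r])\asymp w([r,r+s])$ for $0<s\le a$.*

The scalar time domain part of the next result is due to Mastroianni and Totik [10]. The kernel argument is the usual one for matrix weights; compare [13].

**Proposition 6.2.** *Condition (13) implies* (U) *in both domains. If also $\Phi\le C\langle\Phi\rangle_I$ a.e. on every arc $I$, then $\Phi$ satisfies* (P) *in both domains.*

*Proof.* Write $A_I=\langle\Phi\rangle_I$. By (13), the nonnegative function $\operatorname{tr}(A_I^{-1}\Phi)-m-\log\det(A_I^{-1}\Phi)$ has bounded mean on $I$. Hence, for each $\delta>0$, there is $c_\delta>0$ such that
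$$
\Phi\ge c_\delta A_I\quad\text{on }I\setminus B_I,\qquad|B_I|\le\delta|I|. \tag{14}
$$
This gives (U) in the spectral domain. The assertion about (P) is immediate there.

Taking $\delta=1/4$ also gives $A_I\le CA_J$ when $J\subset I$ and $|J|\ge|I|/2$. Divide $\mathbb T$ into $N$ equal arcs. By iteration, there is $\beta$ such that $A_J\le C(1+l)^\beta A_{J'}$ for two of these arcs lying $l$ places apart.

Choose $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ on $[0,1]$. The kernel $V=\sum_k\chi(k/N)\zeta^k$ satisfies $|V|\le CN(1+N|\vartheta|)^{-\beta-2}$, and $v=V*v$ for polynomials $v\in\mathcal V_N$. The Cauchy–Schwarz inequality gives
$$
\sup_Jv^*A_Jv\le CN\sum_{J'}(1+l)^{-2}\int_{J'}v^*A_{J'}v .
$$
Summing over $J$,
$$
\Sigma:=\frac1N\sum_J\sup_Jv^*A_Jv\le C_1\sum_J\int_Jv^*A_Jv .
$$
Take $\delta=1/(4C_1)$ and $|E|\le\delta/N$. Deleting $E$ and the sets $B_J$ lowers the last sum by at most $2\delta\Sigma$. By (14),
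$$
\int_{\mathbb T\setminus E}v^*\Phi v\ge\frac{c_\delta}{2C_1}\Sigma .
$$
On the other hand, $v^*\Phi v\le\operatorname{tr}(A_J^{-1}\Phi)\,v^*A_Jv$ on $J$, so $\|v\|_\Phi^2\le m\Sigma$. This proves (U). Under the additional hypothesis, $v^*\Phi v\le CN\Sigma\le C'N\|v\|_\Phi^2$. ∎

**Theorem 6.1.** *Let $m=1$.*

1. *Identity (1) holds for every $\Psi\in\mathcal S$ if and only if $\Phi\in A_\infty$ on $\mathbb T$.*
2. *For bounded $\Psi$, it holds for every $\Phi\in\mathcal S$ if and only if $\Psi\in RH_\infty$ on $\mathbb T$.*

*Proof.* Sufficiency follows from Proposition 6.2 and Corollary 5.1.

For necessity, let $w$ be the fixed spectrum. By Corollary 5.1 it satisfies (U) in the time domain. By Proposition 6.1 it belongs to the required class on each cell of some order $q$.

Consider an arc $I=[r-s',r+s]$ of length less than $\pi/q$, where $r$ is an endpoint of such a cell and, say, $0<s'\le s$. Put $I_+=[r,r+s]$ and $I_-=[r-s,r]$. Lemma 6.2 gives $w(I)\asymp w(I_+)\asymp w(I_-)$. So (11) for $I_+$ implies (11) for $I$, and (12) for $I_\pm$ implies (12) for $I$, with different constants.

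Arcs of length at least $\pi/q$ have mass bounded below. For them, (11) follows from integrability and (12) from boundedness. ∎

**Corollary 6.1.** *For any $m$, both rates equal $d(\Phi,\Psi)$ in each of the following cases: $\Phi$ satisfies (13); $\Psi$ is coercive; one of the two spectra is rational, possibly with zeros on $\mathbb T$.*

*Proof.* The first case is Proposition 6.2. In the second, (P) follows from $|v|^2\le N\int|v|^2$.

An integrable rational spectrum is comparable to a matrix trigonometric polynomial. A nonnegative trigonometric polynomial of degree $n$ is at most $2n+1$ times its mean, which gives (P) in the time domain. Such polynomials of fixed degree satisfy (12) uniformly on cells: centre the cell at $0$, substitute $x=\tan(\vartheta/2)$, and use equivalence of norms on algebraic polynomials. Thus (P), and hence (U), holds in both domains. ∎

**Remark 6.1.** Condition (13) holds for all spectra comparable to $\operatorname{diag}(|1-\zeta|^{-2d_i})$ with $d_i<1/2$. For these fractional models, no assumption on the reference beyond $\Psi\in\mathcal S$ is needed.

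## VII. Processes whose two rates differ

In this section $m=1$. Fix an even function $g\in C^\infty(\mathbb T)$, positive except at $0$, with
$$
g=\exp(-|\vartheta|^{-1/2})\ \text{ for }|\vartheta|\le\tfrac12,\qquad g=1\ \text{ for }1\le|\vartheta|\le\pi .
$$
The next two lemmas concern the time domain and are proved in the Appendix. Asymptotics of the kind in Lemma 7.2 are known [16], [19]; we include a short proof of the case needed.

**Lemma 7.1.** *Every polynomial $p$ of degree less than $N$ satisfies, on $\mathbb T$,*
$$
g\,\big(|p|^2+N^{-2}|p'|^2\big)\le CN\|p\|_g^2,\qquad|p|^2\le Ce^{CN^{1/3}}\|p\|_g^2. \tag{15}
$$

**Lemma 7.2.** *Let $\Psi\in\mathcal S$ be bounded, with $\Psi\ge cg$. Suppose that $\Psi=b\in(0,1)$ just to the left of $\pi/2$, and $\Psi=1$ just to the right. Then*
$$
K_N(\pi/2)/N\longrightarrow L(b):=\frac{\log(1/b)}{1-b}.
$$

**Remark 7.1.** The conditions in the two domains are incomparable. The weight $g$ satisfies (P) and (U) in the time domain, and by Proposition 6.1 neither in the spectral domain. By Proposition 6.1 and Lemma 6.2, the reverse is true of the weight equal to $\pi/2-|\vartheta|$ for $|\vartheta|<\pi/2$ and to $1$ elsewhere.

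### A. An excess in the spectral domain

For $k\ge2$, let $J_k=[k^{-2},k^{-2}+k^{-6}]$. Let $B_k\ge0$ be even, with $\int B_k=1$, obtained by rescaling a fixed smooth bump onto $\pm J_k$. Put
$$
\Psi_0=g+\sum_ke^{-k}B_k,\qquad\phi_s=\sum_kH_ke^{-k}B_k,\qquad H_k=\frac{k^2}{\log k}.
$$
Both functions are $C^\infty$, since each derivative of $B_k$ grows only polynomially in $k$.

**Proposition 7.1.** *Let $\Psi\in\mathcal S$ equal $\Psi_0$ for $|\vartheta|\le1$, and let $\Psi\ge c|1+\zeta^2|^2g$. Then $\tau(\phi_s,\Psi)<\infty$, and*
$$
\tau_N(\phi_s,\Psi)-\tau(\phi_s,\Psi)\longrightarrow
\begin{cases}0&\text{in the time domain,}\\[2pt] \dfrac2\pi\log\dfrac32&\text{in the spectral domain.}\end{cases}
$$

*Proof.* We have $\tau(\phi_s,\Psi)\le\sum H_kk^{-6}<\infty$. Put $t_{N,k}=\tau_N(e^{-k}B_k,\Psi)$. For fixed $k$, Lemma 3.1(3) gives $t_{N,k}\to\tau(e^{-k}B_k,\Psi)$. It suffices to study
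$$
\sum_{k>k_0}H_kt_{N,k} \tag{16}
$$
as first $N\to\infty$ and then $k_0\to\infty$.

*Time domain.* Applying Lemma 7.1 to $(1+\zeta^2)p$ shows that (15) holds for $|\vartheta|\le1/2$ with $\|p\|_\Psi$ on the right. Thus $t_{N,k}\le Ce^{CN^{1/3}-k}$. For a large constant $C_1$, the terms with $k>C_1N^{1/3}$ contribute $o(1)$.

Divide each of $\pm J_k$ into $r$ equal pieces. Let $\Pi$ be the orthogonal projection of $L^2(e^{-k}B_k)$ onto the functions constant on each piece. With norms in that space, and a $\Psi$-orthonormal basis $\{v_i\}$ of $\mathcal V_N$,
$$
Nt_{N,k}=\sum_i\|\Pi v_i\|^2+\sum_i\|v_i-\Pi v_i\|^2\le2r+CN^3(k^{-6}/r)^2 .
$$
Indeed, $v\mapsto\Pi v$ is a contraction of rank at most $2r$, and (15) gives $\sum|v_i'|^2\le CN^3e^k$ on $\pm J_k$. Taking $r=\lceil Nk^{-4}\rceil$, we obtain $t_{N,k}\le C(N^{-1}+k^{-4})$. So (16) is at most $C/\log N+C/k_0+o(1)$.

*Spectral domain.* Here (16) equals $n^{-1}\sum_{i=1}^nX_i$, where $I_i=[\pi(i-1)/n,\pi i/n)$ and
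$$
X_i=\frac{\sum_{k>k_0}H_ke^{-k}B_k(I_i)}{g(I_i)+\sum_ke^{-k}B_k(I_i)} .
$$
Let $n$ be large, let $i\le n^{1/3}/4$, and put $\kappa=(\pi i/n)^{-1/2}$. Then $\kappa\ge cn^{1/3}$ and $4\kappa^{-3}\le\pi/n$. The cell $I_i$ meets only intervals $J_k$ with $k\ge\kappa$, and it contains $J_{\lceil\kappa\rceil+1}$. Also $g(I_i)\le e^{-\kappa}/n$.

Up to a factor $1+O(1/n)$, therefore, $X_i$ is an average of the $H_k$, $k\ge\kappa$, with weights at most $Ce^{-(k-\kappa)}$. Hence $X_i=(1+o(1))\kappa^2/\log\kappa$, uniformly in $i$. These cells contribute
$$
(1+o(1))\,\frac2\pi\sum_{i\le n^{1/3}/4}\frac1{i\log(n/(\pi i))}\longrightarrow\frac2\pi\int_0^{1/3}\frac{ds}{1-s}=\frac2\pi\log\frac32 .
$$

The remaining cells meet only intervals $J_k$ with $k\le Cn^{1/3}$. Each $J_k$ meets at most $2+nk^{-6}$ cells and adds at most $H_k$ to each corresponding $X_i$. Their total contribution is at most $C/\log n+C/k_0$. ∎

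### B. An excess in the time domain

**Proposition 7.2.** *There are a bounded $\Psi$ as in Proposition 7.1 and $\phi_t\in\mathcal S_0$, with $\tau(\phi_t,\Psi)<\infty$, such that $\tau_N(\phi_t,\Psi)-\tau(\phi_t,\Psi)$ tends to $1$ in the time domain and to $0$ in the spectral domain.*

*Proof.* Choose $1>b_1>b_2>\cdots\to0$ and put $a_i=1/L(b_i)$, so that $a_i\downarrow0$. By continuity of $L$, we can take the steps so small that
$$
b_i/b_{i+1}\to1,\qquad(a_i-a_{i+1})/b_i\to0. \tag{17}
$$
We shall choose a decreasing sequence $\delta_i\le b_i/2$.

Starting from $\Psi_0$, obtain $\Psi_i$ from $\Psi_{i-1}$ by resetting it to $b_i$ on $\pi/2-\delta_i\le|\vartheta|<\pi/2$. Let $\mu_1$ consist of atoms of mass $a_1/2$ at $\pm\pi/2$. Obtain $\mu_{i+1}$ from $\mu_i$ by removing total mass $a_i-a_{i+1}$ equally from the two atoms and spreading it uniformly over $\pi/2\le|\vartheta|\le\pi/2+\delta_{i+1}$.

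Then $\Psi_i\to\Psi$ in $L^1$, and $\mu_i$ converges in total variation to a density $\phi_t$. The bound $\delta_i\le b_i/2$ ensures that $\Psi\ge c|1+\zeta^2|^2g$. Since $\Psi=1$ for $|\vartheta|\ge\pi/2$, we have $\tau(\phi_t,\Psi)=a_1$.

In the spectral domain, $\pi/2$ is always an endpoint or the midpoint of a cell. So $K_N/N\le2$ for $|\vartheta|>\pi/2$, and dominated convergence gives $\tau_N(\phi_t,\Psi)\to a_1$.

In the time domain, let $K_N^{(i)}$ be the kernel of $\Psi_i$, and put $s_{N,i}=N^{-1}\int K_N^{(i)}d\mu_i$. By Lemmas 3.1 and 7.2,
$$
s_{N,i}\longrightarrow a_1-a_i+1\qquad(N\to\infty).
$$
Given $\delta_1,\dots,\delta_i$, choose $N_i>N_{i-1}$ so that $s_{N,i}$ is within $1/i$ of this limit for $N\ge N_i$. Then choose $\delta_{i+1}$ so small that
$$
|s_{N,i+1}-s_{N,i}|\le2^{-i}\qquad\text{for }N\le N_i. \tag{18}
$$
This is possible because only finitely many Fourier coefficients are involved.

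For all $N$ we have $K_N^{(i)}\le K_N^{(i+1)}\le(b_i/b_{i+1})K_N^{(i)}$. Since $\Psi_i\ge b_ig$, Lemma 7.1 also gives $K_N^{(i)}\le CN/b_i$ for $|\vartheta|\ge\pi/2$. By (17), it follows that $s_{N,i+1}=a_1+1+o(1)$ as $i\to\infty$, uniformly in $N\ge N_i$.

For $N_i\le N\le N_{i+1}$, (18) shows that $\tau_N(\phi_t,\Psi)=\lim_ls_{N,l}$ is within $2^{-i}$ of $s_{N,i+1}$. Hence $\tau_N(\phi_t,\Psi)\to a_1+1$. ∎

By Lemma 3.1, neither rate can be smaller than $d$. We can now show that every pair of finite excesses occurs.

**Theorem 7.1.** *There is a bounded scalar $\Psi\in\mathcal S$ with the following property. For all $\alpha,\beta\ge0$, some $\Phi\in\mathcal S$ has $d(\Phi,\Psi)<\infty$ and*
$$
\mathbb D_r(y\|z)=d(\Phi,\Psi)+\alpha,\qquad\mathbb D_r(d\hat y\|d\hat z)=d(\Phi,\Psi)+\beta .
$$
*For $\alpha=0$, this can also be achieved with two $C^\infty$ spectra that are positive except at $\vartheta=0$.*

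*Proof.* Take $\Psi$ from Proposition 7.2 and
$$
\Phi=\Psi+2\alpha\phi_t+\frac{\pi\beta}{\log(3/2)}\,\phi_s .
$$
The claim follows from (5), the two propositions, and linearity of $\tau_N$. For $\alpha=0$, use $\Psi_0$ in place of $\Psi$. ∎

## VIII. Conclusion

Time samples and spectral increments of Gaussian processes need not carry the same relative entropy per observation, even for smooth spectra. They do so against every reference exactly when the source obeys an uncertainty principle in both domains. For scalar processes, this is the $A_\infty$ condition. The criteria (U) and (P) are necessary and sufficient for any number of channels. We have not reduced them to local averages in the time domain alone, and for $m>1$ the determinant condition (13) has only been shown to be sufficient.

## Appendix

*Proof of Lemma 6.1.* Measure angles in units of $\pi$, and write $J=[s,s+\delta]$. Let $Q=\lceil1/\alpha\rceil$ and $q=Q!$. The interior of $J$ contains no fraction with denominator at most $Q$.

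We find $n\in[2/\delta,C/\delta]$ such that the fractional part $\{ns\}$ is at most $\alpha$. By Dirichlet's theorem, there are integers $1\le b\le Q$ and $p$ such that $x=bs-p$ satisfies $|x|\le\alpha$. Put $i_0=\lceil2/\delta\rceil$. If $0\le x\le\alpha/i_0$, take $n=bi_0$.

Otherwise $|x|\ge\alpha/i_0$, because $x<0$ forces $p/b\ge s+\delta$ and hence $|x|\ge\delta$. The numbers $ix$, for $i_0\le i\le i_0+\lceil1/|x|\rceil$, span an interval of length at least $1$ in steps of at most $\alpha$. One of them has fractional part at most $\alpha$, and we take $n=bi$.

By reflection, there is also $n'\in[2/\delta,C/\delta]$ with $\{-n'(s+\delta)\}\le\alpha$. Cover the left half of $J$ by the cells of order $n$ that overlap it, and the right half by those of order $n'$. ∎

*Proof of Lemma 6.2.* The time domain condition (U) is invariant under rotations and reflections, so let $r=0$. Put $w_+(s)=w([0,s])$ and $w_-(s)=w([-s,0])$. For small $s$, (11) gives $w_\pm((1-\varepsilon)s)\ge\varepsilon w_\pm(s)$. Hence, for some $\beta>0$,
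$$
w_\pm(ts)\le Ct^\beta w_\pm(s),\qquad t\ge1,\ ts\le\pi. \tag{19}
$$

Let $0<\gamma\le1/2$, $A\ge1$ and $l=\lceil A/\gamma\rceil$. With $U_{2l}$ the Chebyshev polynomial of the second kind, define
$$
P(\vartheta)=\frac{U_{2l}(u)}{2l+1},\qquad u=\frac{\cos((\vartheta+\gamma)/2)}{\cos(\gamma/2)} .
$$
This is a trigonometric polynomial of degree $l$. On $[-2\gamma,0]$ we have $1\le u\le\cosh\gamma$, so $|P|\le e^{4A}$. At distance $x>0$ from this arc, write $|u|=\cos\varphi$. Then
$$
P=\frac{\sin((2l+1)\varphi)}{(2l+1)\sin\varphi},\qquad\sin^2\varphi=\frac{\sin(x/2)\sin(\gamma+x/2)}{\cos^2(\gamma/2)}\asymp x(\gamma+x).
$$
Thus $P^2\le\min\{1,C\gamma/(A^2x)\}$ there, and $P\ge1/2$ on $[0,c\gamma/A^2]$.

Fix an integer $k>2\beta$. Apply (U) to $v=\zeta^{kl}P^k\in\mathcal V_{2kl+1}$ and $E=[0,\varepsilon\gamma/(kA)]$, where $\varepsilon$ is now the constant in (U). The constants below do not depend on $A$ or $\gamma$. By (19), $\|v\|_w^2\ge cA^{-2\beta}w_+(\gamma)$. Moreover,
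$$
|v|^2\le C\min\{1,\gamma/|\vartheta|\}^k\times
\begin{cases}A^{-k}&\text{on }[0,\pi]\setminus E,\\ e^{8kA}&\text{on }[-\pi,0].\end{cases}
$$
Summing over dyadic arcs and using (19), we obtain from (U)
$$
cA^{-2\beta}w_+(\gamma)\le CA^{-k}w_+(\gamma)+Ce^{8kA}w_-(\gamma).
$$
A large fixed $A$ gives $w_+(\gamma)\le Cw_-(\gamma)$. Reflection gives the reverse bound, and the case $\gamma>1/2$ is trivial. ∎

*Proof of Lemma 7.1.* We may replace $g$ by the comparable weight $\omega=\exp(-|\vartheta|^{-1/2})$, $|\vartheta|\le\pi$. The function $|p(e^{\mathrm j\vartheta})|^2+|p(e^{-\mathrm j\vartheta})|^2$ is a polynomial in $\cos\vartheta$ of degree less than $N$. Chebyshev's bound on growth outside an interval therefore gives
$$
\max_{\mathbb T}|p|^2\le2e^{CN\gamma}\max_{|\vartheta|\ge\gamma}|p|^2,\qquad0<\gamma\le1. \tag{20}
$$
Let $M=\max\omega|p|^2>0$ be attained at $\vartheta_0$. If $|\vartheta_0|\le1/4$, then (20) with $\gamma=4|\vartheta_0|$ yields
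$$
\tfrac12|\vartheta_0|^{-1/2}\le\log2+CN|\vartheta_0| .
$$
In all cases, therefore, $|\vartheta_0|\ge c_0N^{-2/3}$.

The function $W(\zeta)=\exp\big(-(2-2\zeta)^{-1/2}\big)$ is bounded and analytic in the unit disc. It satisfies $|W|^2\asymp\omega$ on $\mathbb T$ and $|W'/W|\le|1-\zeta|^{-3/2}$. By the maximum principle, $|Wp|^2\le CM$ in the disc. The same holds for the reversed polynomial $\zeta^{N-1}\overline{p(1/\bar\zeta)}$. Consequently,
$$
|p(\zeta)|^2\le CM/\omega(\vartheta)\qquad\text{if }|\vartheta|\ge c_0N^{-2/3}\text{ and }|\zeta-e^{\mathrm j\vartheta}|\le c/N .
$$
Cauchy's estimate gives $|p'|^2\le CN^2M/\omega(\vartheta)$ on the disc of half this radius.

At $\vartheta=\vartheta_0$, this shows that $\omega|p|^2\ge cM$ on an arc of length $c/N$. So $M\le CN\|p\|_\omega^2$. The maximum of $\omega|p'|^2$ is also attained in $|\vartheta|\ge c_0N^{-2/3}$, so it is at most $CN^2M$. This proves the first inequality in (15). The second follows from (20) with $\gamma=N^{-2/3}$. ∎

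*Proof of Lemma 7.2.* For $s\in[1,2]$, let $w_s$ equal $b$ for $|\vartheta|<s$ and $1$ elsewhere. Let $k_N(s)$ be the value at $s$ of the kernel of $w_s$. Then
$$
\frac{d}{ds}\log\det T_N(w_s)=\frac{b-1}{\pi}\,k_N(s).
$$
Since $\int\log w_s=(s/\pi)\log b$, Theorem 2.1 gives $N^{-1}\int_1^2k_N(s)\,ds\to L(b)$.

Recall that $K_N(\vartheta)=\max\{|p(e^{\mathrm j\vartheta})|^2:p\in\mathcal V_N,\ \|p\|_\Psi=1\}$. Rotate $\Psi$ and $w_s$ so that the jumps at $\pi/2$ and $s$ lie at $\zeta=1$. The two weights then agree on a fixed neighbourhood of this point, and both satisfy the second bound in (15).

Multiply a test polynomial for either weight by $((1+\zeta)/2)^r$, where $r=\lceil\sqrt N\rceil$. Its value at $1$ is unchanged and its modulus on $\mathbb T$ does not increase. Outside the neighbourhood, its squared modulus is at most $Ce^{CN^{1/3}-cr}=o(1)$. Hence, uniformly in $s$,
$$
(1-o(1))\,k_{N-r}(s)\le K_N(\pi/2)\le(1+o(1))\,k_{N+r}(s).
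$$
Integrating over $s\in[1,2]$ completes the proof. ∎
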